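# Dynamic Correlation Clustering in All Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

In correlation clustering, a vertex pays for each neighbor outside its cluster and each non-neighbor inside it. Known dynamic algorithms approximate the sum of these costs. They give no guarantee for the maximum cost or for the other norms used to protect individual vertices.

We give a fully-dynamic algorithm that maintains one clustering that is $(4+\varepsilon)$-approximate for every monotone symmetric norm simultaneously. The same clustering is $(\sqrt5+\varepsilon)$-approximate for the $\ell_2$-norm and $(1.485+\varepsilon)$-approximate for the sum. The algorithm has $O(\log n)$ amortized update time and succeeds with high probability against an adaptive adversary.

The first two ratios are new even for static algorithms with polynomial running time. The best simultaneous guarantee was $63.3$, by Cao, Li and Ye [ICALP'25]. For a single $\ell_p$-norm with $1<p<\infty$, the best general guarantee was $5$, by Kalhan, Makarychev and Zhou [NeurIPS'19].

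Our starting point is that a local optimum for the sum is already $4$-approximate in every monotone symmetric norm. Consequently, any clustering can be made $(4+\varepsilon)$-approximate in all these norms in near-linear time, without increasing its total cost.

## 1 Introduction

An instance of correlation clustering is an unweighted undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges. A solution is a partition $\mathcal C$ of $V$. Let $N[v]$ be the closed neighborhood of $v$ and let $C(v)$ be its cluster. The number of disagreements at $v$ is
$$y_{\mathcal C}(v)=|N[v]\,\triangle\, C(v)|.$$
The classical objective is $\mathrm{cost}(\mathcal C)=\frac12\|y_{\mathcal C}\|_1$.

A small total can hide a few very badly clustered vertices, which motivates minimizing other norms of $y_{\mathcal C}$. A norm on $\mathbb R^V$ is *monotone symmetric* if it is invariant under permuting coordinates and $0\le a\le b$ implies $\|a\|\le\|b\|$. Examples are the $\ell_p$-norms and the sum of the $k$ largest absolute values. A clustering $\mathcal C$ is *$c$-approximate* for a norm if $\|y_{\mathcal C}\|\le c\|y_{\mathcal C^*}\|$ for every clustering $\mathcal C^*$.

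We show that one clustering can be kept close to optimal in all these norms while edges are inserted and deleted.

### 1.1 Prior work

**Minimizing the sum.** The problem is due to Bansal, Blum and Chawla [4], and the Pivot algorithm [1] gives ratio $3$. Cohen-Addad, Lolck, Pilipczuk, Thorup, Yan and Zhang [11] studied a local search that inserts one new cluster at a time. They showed that its local optima are $2$-approximate and refined this to $1.847$. Rounding the cluster LP gave $1.485+\varepsilon$ [6] and then $1.3865+\varepsilon$ [14]. Azizeddin and Kipouridis [3] recently reached $4/3-10^{-63}$.

**Minimizing one norm.** Puleo and Milenkovic [17] introduced vertex-wise objectives and gave a $48$-approximation for each $\ell_p$-norm. This was improved to $7$ [10] and to $5$ [16]. These algorithms round a convex program that depends on $p$. For $p=\infty$, combinatorial arguments give ratios $4$ [15] and $3$ [9].

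**All norms at once.** Davies, Moseley and Newman [12] proved that a single clustering can be $O(1)$-approximate for all $\ell_p$-norms. Cao, Li and Ye [8] obtained $63.3$ for all monotone symmetric norms, and $63.3+\varepsilon$ in near-linear time.

**Dynamic clustering.** Braverman, Dharangutte, Pai, Shah and Wang [5] maintain an $O(1)$-approximation of the sum against an adaptive adversary in $O(\log^2 n)$ amortized time. The static-to-dynamic framework of Cao et al. [7], on which we build, achieves ratio $1.485$ with failure probability $\delta$ in $O(\log 1/\delta)$ worst-case time. It leaves the clustering unchanged for a number of updates proportional to its cost, and then rebuilds it.

Waiting in this way is safe for the sum, but not for other norms. Take $n/6$ disjoint two-edge paths and $n/2$ isolated vertices. Between two rebuilds, the adversary has time to create a clique on $\Theta(\sqrt n)$ isolated singletons. Each then has $\Theta(\sqrt n)$ disagreements, while the optimal maximum is $1$. We know of no earlier dynamic algorithm with polylogarithmic update time and constant ratio for any $\ell_p$-norm with $p>1$.

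### 1.2 Our results and techniques

Throughout, $\varepsilon>0$ is a constant, and $O(\cdot)$ hides the dependence on it. Define
$$c_p=\begin{cases}(2^p+p-1)^{1/p}&1\le p\le2,\\[2pt] 4\,(5/16)^{1/p}&2\le p\le\infty.\end{cases}$$
Thus $c_2=\sqrt5$, $c_3<2.72$, $c_4<3$, and $c_p<4$ for all finite $p$.

**Theorem 1.** *There is a randomized algorithm that starts from the edgeless graph and explicitly maintains a clustering under $\mathrm{poly}(n)$ edge insertions and deletions chosen by an adaptive adversary. With high probability, it uses $O(\log n)$ amortized time per update after $O(n)$ initialization, and after every update the clustering is simultaneously*

*(a) $(4+\varepsilon)$-approximate for every monotone symmetric norm,*

*(b) $(c_p+\varepsilon)$-approximate for every $\ell_p$-norm, and*

*(c) $(1.485+\varepsilon)$-approximate for the sum.*

| Objective | Previous, static | Previous, dynamic | Theorem 1 |
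|---|---|---|---|
| All monotone symmetric norms at once | $63.3$ [8] | none | $4+\varepsilon$ |
| $\ell_2$ | $5$ [16] | none | $2.237$ |
| $\ell_p$, $1<p<\infty$ | $5$ [16] | none | $c_p+\varepsilon$ |
| $\ell_\infty$ | $3$ [9] | none | $4+\varepsilon$ |
| $\ell_1$ | $4/3-10^{-63}$ [3] | $1.485$ [7] | $1.485+\varepsilon$ |

We do not improve the static ratio for $\ell_1$ or $\ell_\infty$ taken alone. Our update time is amortized, whereas that of [7] is worst-case.

The same method can be applied after any static algorithm.

**Theorem 2.** *Given a graph and any clustering $\mathcal C_0$, one can compute, with high probability in $O((n+m)\log n)$ time, a clustering that satisfies (a) and (b) and has cost at most $\mathrm{cost}(\mathcal C_0)$.*

Starting from the output of [3], we get (a) and (b) in expected polynomial time, together with an expected ratio below $4/3$ for the sum.

**Local optima control every vertex.** For a nonempty set $S$, let
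$$\rho(S)=\frac1{|S|}\sum_{u\in S}|N[u]\triangle S|$$
be the average cost its members would have if $S$ were a cluster. In a local optimum, the members of $S$ pay at most $2\rho(S)$ on average. This is the argument behind the ratio $2$ in [11].

We observe that some existing cluster must then differ from $S$ in at most $3\rho(S)$ vertices. Every $v\in S$ has the option of moving to that cluster, so
$$y_{\mathcal C}(v)\le |N[v]\triangle S|+3\rho(S).$$
Averaging does not increase a symmetric norm, and the ratio $4$ follows. In particular, an optimal clustering for the sum is $4$-approximate for every monotone symmetric norm.

**Maintaining local optimality everywhere.** The approximate local optima of [7, 11] bound the possible improvement summed over all optimal clusters. We need a bound for each vertex and each set separately, after every update. Single-vertex moves, which we track deterministically, take care of sets that nearly coincide with a cluster. Any other violating set $S$ offers a gain of $\Omega(|S|^2)$, and a sampling test from any of its relevant vertices detects this.

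As in [5], a vertex is re-examined after a number of changes proportional to its degree. Each move is paid for by the decrease in cost that it causes. Since moves only decrease the cost, they can be interleaved with the rebuilds of [7].

## 2 Stable Clusterings

We write $y=y_{\mathcal C}$ and $d(v)=|N[v]|-1$. As in [11], $\mathcal C+S$ is obtained by removing the vertices of $S$ from their clusters and making $S$ a cluster. The *gain* of a change is the amount by which it decreases the cost. Define
$$g(S)=\sum_{v\in S}\Big(\tfrac12\,y(v)-|N[v]\triangle S|\Big).$$

**Lemma 3.** *For every set $S$, $\mathrm{cost}(\mathcal C)-\mathrm{cost}(\mathcal C+S)\ge g(S)$.*

*Proof.* Only pairs meeting $S$ are affected. Of these, $\mathcal C$ violates at least $\frac12\sum_{v\in S}y(v)$, and $\mathcal C+S$ violates at most $\sum_{v\in S}|N[v]\triangle S|$. ∎

**Definition 4 (Stable).** A clustering $\mathcal C$ is *$\varepsilon$-stable* if

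- **(V)** $y(v)\le(1+\varepsilon)\,|N[v]\triangle C|$ for every $v\in V$ and $C\in\mathcal C$, and
- **(S)** $\sum_{v\in S}y(v)\le 2(1+\varepsilon)\sum_{v\in S}|N[v]\triangle S|$ for every $S\subseteq V$.

If no $\mathcal C+S$ is cheaper than $\mathcal C$, then $\mathcal C$ is $0$-stable. Indeed, (S) follows from Lemma 3. For (V), moving $v$ to $C$ affects only pairs at $v$, and leaves $v$ with $|N[v]\triangle(C\cup\{v\})|\le|N[v]\triangle C|$ disagreements.

### 2.1 Approximation in all norms

**Theorem 5.** *An $\varepsilon$-stable clustering satisfies*
$$y(v)\le(1+\varepsilon)^2\big(|N[v]\triangle S|+3\rho(S)\big)\qquad\text{for all } v\in S\subseteq V. \tag{1}$$
*It is $4(1+\varepsilon)^2$-approximate for every monotone symmetric norm, and $c_p(1+\varepsilon)^2$-approximate for every $\ell_p$-norm.*

*Proof.* For $A\subseteq V$, let $h(A)=\min_{C\in\mathcal C}|A\triangle C|$. By the triangle inequality, $|h(A)-h(B)|\le|A\triangle B|$. Put $z(v)=h(N[v])$. By (V),
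$$z\le y\le(1+\varepsilon)z.$$

Fix a nonempty set $S$. Let $\delta=h(S)$, and let $x(v)=(1+\varepsilon)|N[v]\triangle S|$ for $v\in S$. Bars denote averages over $S$. The Lipschitz property of $h$ and condition (S) give
$$|z(v)-\delta|\le x(v)\ \text{ for all } v\in S,\qquad \bar z\le2\bar x. \tag{2}$$
Hence $\delta\le\bar z+\bar x\le3\bar x$, and so $z(v)\le x(v)+3\bar x$. This proves (1).

*Symmetric norms.* Let $\mathcal C^*$ be any clustering and let $y^*=y_{\mathcal C^*}$. Let $P$ replace each coordinate of a vector by the average over its cluster in $\mathcal C^*$. Applying (1) to every $S\in\mathcal C^*$ gives
$$y\le(1+\varepsilon)^2(y^*+3Py^*).$$
The matrix $P$ is the average of all permutation matrices that preserve each cluster of $\mathcal C^*$. Therefore $\|Py^*\|\le\|y^*\|$, and $\|y\|\le4(1+\varepsilon)^2\|y^*\|$.

For the $\ell_p$-norms with $p<\infty$, we derive from (2) that
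$$\sum_{v\in S}z(v)^p\le c_p^p\sum_{v\in S}x(v)^p. \tag{3}$$
Summing (3) over $S\in\mathcal C^*$ then completes the proof.

*The case $p\ge2$.* By (2), we can write $\bar z=\theta\bar x$ with $0\le\theta\le2$. We can also write $z-\delta\mathbf 1=\Lambda x$ on $S$, where $\Lambda$ is diagonal with entries in $[-1,1]$. Let $P_S$ be the averaging operator on $\mathbb C^S$, and set
$$T=\theta P_S+(I-P_S)\Lambda .$$
Then $Tx=z$. The two summands of $T$ have orthogonal ranges, so $\|T\|_{2\to2}\le\sqrt{\theta^2+1}\le\sqrt5$. Also $\|T\|_{\infty\to\infty}\le\theta+2\le4$. The Riesz–Thorin theorem gives
$$\|T\|_{p\to p}\le\|T\|_{2\to2}^{2/p}\,\|T\|_{\infty\to\infty}^{1-2/p}\le 5^{1/p}4^{1-2/p}=c_p.$$

*The case $1\le p\le2$.* If $\delta=0$, then $z\le x$ and (3) holds. Otherwise, scale $z$, $x$ and $\delta$ so that $\delta=1$. For $e\ge-1$, let $\psi(e)=(1+e)^p-1-pe$. This function is nonnegative, and it is nondecreasing for $e\ge0$. Multiplying Bernoulli's inequality $(1+e)^{p-1}\le1+(p-1)e$ by $1+e$ gives $\psi(e)\le(p-1)e^2$.

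Consider one coordinate and put $e=z-1$, so that $|e|\le x$. If $|e|\le1$, then $\psi(e)\le(p-1)|e|^p\le(p-1)x^p$. Otherwise $1<e\le x\le2x-1$, so $\psi(e)\le\psi(2x-1)$. In both cases $\psi(z-1)\le\psi(2x-1)+(p-1)x^p$, which rearranges to
$$z^p\le(2^p+p-1)\,x^p+p\,(z-2x).$$
Summing over $S$ and using $\bar z\le2\bar x$ gives (3). ∎

### 2.2 Lower bounds

No simultaneous guarantee below $2$ is possible, regardless of running time. In a star with $k$ leaves, a $2$-approximation of the sum puts only $O(\sqrt k)$ leaves with the center. The center then has $k-O(\sqrt k)$ disagreements. Putting $\lceil k/2\rceil$ leaves with it gives a maximum of at most $k/2$.

The best simultaneous ratio therefore lies between $2$ and $4$. Stability alone cannot narrow this range.

**Proposition 6.** *For every $\varepsilon>0$, some $\varepsilon$-stable clustering has $\ell_\infty$-ratio at least $4$.*

*Proof.* Take two triangles joined by a perfect matching. Replace each vertex by a clique of size $t\geq5$, called a class, and each edge by a complete bipartite graph. Add a vertex $u$ adjacent to the three classes of the first triangle and to $t$ new leaves. Clustering each triangle, with $u$ in the first and the leaves as singletons, gives maximum disagreement $t$.

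Let $\mathcal C$ consist of the three matched pairs of classes, with $u$ and the leaves as singletons. Then $y(u)=4t$, and (V) holds with $\varepsilon=0$ by inspection.

For a set $S_0$ of class vertices,
$$g(S_0)\le\sum_{v\in S_0}\big(2|N[v]\cap S_0|-|S_0|-3t\big).$$
The right side is convex in the number of vertices taken from any one class, so it is maximized by a union of classes. For $j$ classes spanning $e$ edges of the six-vertex graph, it equals $t^2(4e-j(j+1))$. For $j=1,\dots,6$ we have $e\le0,1,3,4,6,9$, respectively. Hence $g(S_0)\le0$.

Adding $u$ to $S_0$ increases $g$ by at most $2\min(|S_0|,3t)-2t$. Adding leaves afterwards decreases $g$ if $S_0\neq\emptyset$, and sets without class vertices have $g\le0$. So a set with $g(S)>0$ has $g(S)\le4t$ and more than $t$ class vertices. Each class vertex has $y(v)\ge2t$, so
$$\sum_{v\in S}|N[v]\triangle S|=\tfrac12\sum_{v\in S}y(v)-g(S)\ge t^2-4t.$$
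Thus (S) holds with $\varepsilon=4/(t-4)$. ∎

## 3 Dynamic Local Search

In this section we maintain an $\varepsilon$-stable clustering. Assume $\varepsilon\le1/2$, and set
$$\eta=\varepsilon/50,\qquad \zeta=\varepsilon^2/200,\qquad \xi=\zeta/100,\qquad L=\lceil200/\zeta\rceil.$$

Let $\sigma(uv)=1$ for edges and $\sigma(uv)=-1$ for non-edges. The *affinity* of $v$ to a set $A$ is $a(v,A)=\sum_{u\in A\setminus\{v\}}\sigma(uv)$. We write $a(v)=a(v,C(v))$. Then
$$|N[v]\triangle(A\cup\{v\})|=d(v)-a(v,A),\qquad y(v)=d(v)-a(v).$$
Moving $v$ to a cluster $C$ has gain $a(v,C)-a(v)$, and making $v$ a singleton has gain $-a(v)$. With $q(v)=\frac12(d(v)+a(v))$, we have
$$g(S)=\sum_{v\in S}\big(a(v,S)-q(v)\big),\qquad g(S)-g(S\setminus\{v\})=2a(v,S)-q(v)\quad(v\in S). \tag{4}$$

We start with all vertices as singletons and change the clustering only by *relocations*. A relocation moves one vertex to another cluster or makes it a singleton. To form $\mathcal C+S$, we make one vertex of $S$ a singleton and relocate the others to it.

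A pair *touches* both its endpoints whenever it is inserted, deleted, joined or separated. A touch at $v$ changes $y(v)$ by one and $N[v]$ by at most one element. Each vertex has a counter $t(v)$, initially zero, which is incremented at every touch.

> **Algorithm 1: Repair**
>
> While some rule applies, execute an applicable rule with the smallest number.
>
> 1. **Leave.** If $a(v)<-\eta(|C(v)|-1)$, make $v$ a singleton.
> 2. **Join.** If a non-singleton cluster $C\not\ni v$ has $a(v,C)>\max\{a(v),0\}+\eta\, d(v)$, move $v$ to $C$.
> 3. **Test.** If $t(v)>\xi\, d(v)$, call Test$(v)$. If it returns a set $S$, replace $\mathcal C$ by $\mathcal C+S$. Otherwise reset $t(v)$ to $0$.

We describe Test after recording what the first two rules guarantee.

**Lemma 7.** *If Rule 1 does not apply, then every vertex $v$ satisfies*
$$|C(v)|\le3d(v)+1,\qquad a(v)\ge-3\eta\, d(v),\qquad d(v)/3\le q(v)\le d(v).$$
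*If Rule 2 does not apply either, then moving $v$ to a non-singleton cluster has gain at most $8\eta\, y(v)$, and (V) holds.*

*Proof.* Let $j=|C(v)|-1$. Then $-\eta j\le a(v)\le2d(v)-j$, so $j\le3d(v)$. The bounds on $a(v)$ and $q(v)$ follow, using also $a(v)\le d(v)$.

Let $C\not\ni v$ be a non-singleton cluster, and let $y'=d(v)-a(v,C)$. Since Rule 2 does not apply,
$$y(v)-y'=a(v,C)-a(v)\le4\eta\, d(v).$$
Every neighbor of $v$ lies outside $C$ or outside $C(v)$, so $d(v)\le y(v)+y'$. If the gain is positive, then $d(v)\le2y(v)$. Hence the gain is at most $8\eta\, y(v)$, and
$$y(v)\le y'/(1-8\eta)\le(1+\varepsilon)|N[v]\triangle C|.$$

For a singleton $C$, (V) follows from $|N[v]\triangle C|\ge d(v)$ and $y(v)\le(1+3\eta)d(v)$. For $C=C(v)$ it is trivial. ∎

### 3.1 Testing a vertex

Fix $v$ and let $k=|N[v]|$. Call a vertex $u$ *light* if $|N[u]|\le Lk$. Let $c(u)$ be the number of light vertices in $N[u]\cap N[v]$. The *region* of $v$ is
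$$R(v)=\{u:\ u\text{ is light and }c(u)\ge k/L\}.$$
Since $\sum_u c(u)\le Lk^2$, we have $|R(v)|\le L^2k$. The region plays the role of the admissible neighborhood in [7, 11].

We search the region using the standard approximation results for dense constraint satisfaction.

**Lemma 8 ([2, 13]).** *Fix $\gamma>0$ and let $M$ be sufficiently large. Let $\Phi(b)=\sum_{\{u,w\}}\phi_{uw}(b_u,b_w)$ be a function of $M$ Boolean variables, with $|\phi_{uw}|\le4$. Each of the following can be done with success probability at least $2/3$.*

*(i) Estimate $\max\Phi$ within $\gamma M^2$ in constant time, given the payoffs $\phi_{uw}$ among $O(1)$ uniformly sampled variables.*

*(ii) Find an assignment of value at least $\max\Phi-\gamma M^2$ in $O(M^2)$ time.*

These results are often stated for $0/1$ payoffs. Bounded payoffs reduce to that case by rescaling and rounding the table entries at random. By Hoeffding's inequality, this changes the values of all assignments by $O(M^{3/2})$, except with probability $2^{-M}$.

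**Lemma 9.** *Suppose Rule 1 does not apply. There is a procedure* Test$(v)$ *that takes $O(k^2\log n)$ time and returns either "none" or a set $S\subseteq R(v)$ with $g(S)\ge k^2/(2L)$. With high probability the call is* correct*, in the following sense: if it returns "none", then it took $O(k\log n)$ time and every $S\subseteq R(v)$ has $g(S)<k^2/L$.*

*Proof.* If $k$ is bounded by a constant, use exhaustive search. Otherwise, pad $R(v)$ with interchangeable dummy elements to size $M=L^2k$. Set $q=0$ on dummies and $\sigma=0$ on pairs involving a dummy. Define
$$\phi_{uw}(b_u,b_w)=2\sigma(uw)\,b_ub_w-\frac{q(u)b_u+q(w)b_w}{M-1}.$$
By Lemma 7, $|\phi_{uw}|\le4$. By (4), $\Phi(b)=g(S)$ for $S=\{u\in R(v):b_u=1\}$.

We can sample from the padded set in $O(k)$ time without constructing it.

1. Choose $w\in N[v]$ and $j\in\{1,\dots,Lk\}$ uniformly.
2. If $w$ is light and $j\le|N[w]|$, let $u$ be the $j$th element of $N[w]$.
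3. If $u$ is light, compute $c(u)$ by marking $N[v]$ and scanning $N[u]$.
4. If $u\in R(v)$, output $u$ with probability $k/(L\,c(u))$.

In all other cases, output a dummy. Each $u\in R(v)$ is output with probability
$$\frac{c(u)}{Lk^2}\cdot\frac{k}{L\,c(u)}=\frac1M.$$
The payoffs among $O(1)$ samples can also be found in $O(k)$ time.

Apply Lemma 8(i) with error $k^2/(8L)$, which is a constant multiple of $M^2$, and take the median of $O(\log n)$ runs. If the estimate is below $3k^2/(4L)$, return "none". In this case $\max\Phi<k^2/L$ with high probability.

Otherwise $\max\Phi\ge5k^2/(8L)$ with high probability. Construct $R(v)$ and its induced subgraph in $O(k^2)$ time. Run Lemma 8(ii) $O(\log n)$ times with the same error, and evaluate each result exactly. With high probability one of them has $g(S)\ge k^2/(2L)$, and we return it. If none does, we return "none". ∎

### 3.2 Reaching stability

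We first show that the occasional tests exclude all sets of large gain.

**Lemma 10.** *Suppose no rule applies and all tests so far were correct. Then $g(S)<\zeta|S|^2$ for every nonempty $S$.*

*Proof.* Suppose $g(S_0)\ge\zeta s^2$, where $s=|S_0|\ge1$. Repeatedly delete a vertex whose deletion lowers $g$ by less than $\zeta s/2$. The final set $S$ has $g(S)\ge\zeta s^2/2$, so it is nonempty. By (4), every $u\in S$ has $2a(u,S)-q(u)\ge\zeta s/2$. With Lemma 7, this gives
$$a(u,S)\ge\zeta s/4,\qquad d(u)\le3q(u)\le6a(u,S)\le6(s-1).$$
The first inequality implies $|N[u]\cap S|\ge|S|/2+\zeta s/8$. Therefore
$$|N[u]\cap N[w]\cap S|\ge\zeta s/4\qquad\text{for all }u,w\in S.$$

Consider the last moment at which the counter of a vertex of $S$ was reset, and let $v$ be that vertex. If there was no such moment, take the start of the execution. Since then, each $u\in S$ has been touched at most $t(u)\le\xi d(u)\le\zeta s/16$ times. A touch at $u$ changes its term in the definition of $g$ by at most $3/2$. So at that moment, for all $u,w\in S$,
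$$g(S)\ge\zeta s^2/4,\qquad |N[u]|\le7s,\qquad |N[u]\cap N[w]\cap S|\ge\zeta s/8.$$

At the start of the execution $g\le0$, so the moment is a call to Test$(v)$ that returned "none". In that call, $\zeta s/8\le k\le7s$. Every $u\in S$ was light, since $7s\le56k/\zeta\le Lk$. Consequently $c(u)\ge\zeta s/8\ge k/L$ for every $u\in S$, and $S\subseteq R(v)$. But $g(S)\ge\zeta k^2/196\ge k^2/L$, contradicting the correctness of the call. ∎

An additive error of $\zeta|S|^2$ is too large when $S$ is an almost perfect cluster. For such sets we use the first two rules.

**Lemma 11.** *If no rule applies and all tests so far were correct, then $\mathcal C$ is $\varepsilon$-stable.*

*Proof.* Lemma 7 gives (V). Suppose $S$ violates (S). Put
$$s=|S|,\qquad X=\sum_{v\in S}|N[v]\triangle S|,\qquad Y=\sum_{v\in S}y(v),\qquad Z=X+Y.$$
From $Y>2(1+\varepsilon)X$ and $\varepsilon\le1/2$ we get
$$g(S)=Y/2-X>\varepsilon Z/4. \tag{5}$$

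Let $C\in\mathcal C$ minimize $r=|S\triangle C|$. For each $v\in S$,
$$|N[v]\triangle S|+y(v)\ge|S\triangle C(v)|\ge r,$$
so $Z\ge rs$. By (5) and Lemma 10, $\varepsilon rs/4<\zeta s^2$, that is, $r<\varepsilon s/50$. Also $r\ge1$, because $S=C$ would give $X=Y$. It follows that $2\le|C|\le2s$.

Assign one move to each $v\in S\triangle C$. If $v\in S\setminus C$, it moves to $C$. If $v\in C\setminus S$, it becomes a singleton. Evaluate each move separately on $\mathcal C$, and let $\Gamma$ be the sum of their gains. By Lemma 7, and because Rule 1 does not apply,
$$\Gamma\le8\eta Y+\eta r|C|\le10\eta Z.$$

Now compare $\Gamma$ with the gain of $\mathcal C+S$, pair by pair.

- A pair with no endpoint in $S\triangle C$ contributes to neither.
- A pair with exactly one endpoint $v\in S\triangle C$ has the same status in $\mathcal C+S$ as after the move of $v$. It contributes equally to both.
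- A pair inside $S\triangle C$ contributes at most $1$ to the gain of $\mathcal C+S$ and at least $-2$ to $\Gamma$.

By Lemma 3,
$$g(S)\le\Gamma+\tfrac32r^2\le10\eta Z+\tfrac{3\varepsilon}{100}\,rs\le0.23\,\varepsilon Z.$$
This contradicts (5). ∎

### 3.3 Running time

Consider a relocation from cluster $A$ to cluster $B$, where $B=\emptyset$ if the vertex becomes a singleton. Define its *work* as $|A|+|B|$ plus the degrees of the vertices that *enter* a non-singleton cluster. The relocated vertex enters if $B\ne\emptyset$. If $|B|=1$, the old member of $B$ enters as well.

A *replacement* is a sequence of relocations, made outside Repair, that as a whole does not increase the cost.

**Lemma 12.** *Consider any sequence of $U$ edge updates, replacements of total work $W$, and calls to Repair. It makes $O(U+W)$ tests. If all of them are correct, it takes $O(n+(U+W)\log n)$ time.*

*Proof.* We first bound the work and then describe the data structures.

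*Work of the rules.* Every change made by Repair has work proportional to at most its gain.

- Rule 1 has work $|C(v)|\le2(|C(v)|-1)$ and gain more than $\eta(|C(v)|-1)$.
- Rule 2 has a positive integer gain exceeding $\eta d(v)+\max\{-a(v),0\}$. Here $|C|<2d(v)$ and $|C(v)|\le2d(v)-a(v)+1$. Only $v$ enters, so the work is at most $5d(v)+1+\max\{-a(v),0\}$.
- A set returned by Test has $O(k)$ vertices, each of degree $O(k)$. By Lemma 7, their clusters have size $O(k)$. The work is $O(k^2)$, and by Lemma 3 the gain is at least $k^2/(2L)$.

The cost starts at zero and each update raises it by at most one. So the total gain is at most $U$. The total work and the total number of touches are therefore $O(U+W)$.

*Tests.* A test that returns a set takes $O(k^2\log n)$ time, which we charge to its gain. A test that returns "none" resets a counter with $t(v)>\xi d(v)$, so $t(v)\geq1$ and $k=O(t(v))$. If it is correct, we charge its $O(k\log n)$ time to those touches. This also bounds the number of tests, whether or not they are correct.

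*Data structures.* We keep adjacency arrays, cluster lists and labels, and the values $d(v)$, $y(v)$ and $t(v)$. The edges and the violated pairs are stored in balanced search trees.

For a non-singleton cluster $C$, let $e(v,C)$ be the number of neighbors of $v$ in $C$. Each vertex stores its nonzero counts in two search trees, one ordered by cluster and one by value. Call $C\not\ni v$ *heavy* for $v$ if $e(v,C)>\eta d(v)/2$. A vertex has at most $2/\eta$ heavy clusters. Each non-singleton cluster keeps a heap of the vertices for which it is heavy, with keys
$$2e(v,C)-\max\{a(v),0\}-\eta\, d(v).$$
Rule 2 applies to $(v,C)$ exactly when $v$ is in the heap of $C$ with key greater than $|C|$.

We keep a list of the clusters whose largest key exceeds their size, and lists of the vertices to which Rules 1 and 3 apply. Refreshing all heap entries and list memberships affected by one vertex takes $O(\log n)$ time. An edge update therefore takes $O(\log n)$ time.

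A relocation takes $O((|A|+|B|)\log n)$ time for the touched pairs. It also takes $O(d(w)\log n)$ time for each vertex $w$ that enters or ceases to belong to a non-singleton cluster, in order to update the counts at its neighbors. Entries are included in the work. When $w$ leaves, its degree is at most its degree on entry plus the number of edges inserted at $w$ in between. So departures take $O((U+W)\log n)$ time in total. ∎

## 4 Adding Static Rebuilds

We now combine Repair with a static algorithm for the sum. Following [7], a *cluster representation* $(\mathcal C,D)$ consists of a clustering, stored by labels and lists, and its set $D$ of violated pairs. Our data structure contains this representation. We use the following result as a black box.

**Lemma 13 (Cao et al. [7]).** *There is an algorithm that modifies any cluster representation $(\mathcal C,D)$, in $O(|D|)$ time, into a cluster representation of the same graph that is $1.485$-approximate for the sum with constant probability.*

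Relabeling a vertex is cheap in that representation, whereas our relocations also pay for degrees and cluster sizes. The next lemma shows that the new clustering can still be installed cheaply.

**Lemma 14.** *If $\mathrm{cost}(\mathcal C')\le\mathrm{cost}(\mathcal C)=|D|$, then a replacement of work $O(|D|)$ turns $\mathcal C$ into $\mathcal C'$. If $\mathcal C'$ is given by $\ell$ label changes, this replacement can be found in $O((\ell+|D|)\log n)$ time.*

*Proof.* Let $y'=y_{\mathcal C'}$ and $M_v=\max\{|C(v)|,|C'(v)|\}$. Call $v$ *settled* if $|C(v)\cap C'(v)|>M_v/2$. The settled vertices define a matching between old and new clusters. We make every unsettled vertex a singleton, and then relocate each of them to its new cluster.

An unsettled vertex satisfies
$$M_v\le2|C(v)\triangle C'(v)|\le2(y(v)+y'(v)),\qquad d(v)\le M_v+y(v).$$
Its relocations involve only clusters of size at most $M_v$. No settled vertex enters a non-singleton cluster, because a settled vertex that is alone in its intersection has $M_v=1$. The total work is thus $O(\sum_v(y(v)+y'(v)))=O(|D|)$.

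To find the unsettled vertices, group the relabeled vertices by their old and new labels. The sizes of the remaining intersections in affected clusters follow by subtraction. An unsettled intersection of vertices that kept their label is listed by scanning their old cluster. This takes $O(M_v)$ time for any one of its members $v$. ∎

**Proof of Theorem 2.** Insert the $m$ edges without calling Repair. The clustering still consists of singletons and has cost $m$. If $\mathrm{cost}(\mathcal C_0)\le m$, install $\mathcal C_0$ using Lemma 14. Then call Repair with a sufficiently small accuracy parameter.

The final cost is at most $\mathrm{cost}(\mathcal C_0)$. With high probability all $O(m)$ tests are correct. Lemma 12 then gives the running time, and Lemma 11 and Theorem 5 give (a) and (b). ∎

**Proof of Theorem 1.** Let $\alpha=1.485$ and let $\mu>0$ be a sufficiently small constant. We use the rebuild schedule of [7]. A rebuild runs the algorithm of Lemma 13 $O(\log n)$ times, recording and undoing the changes of each run. It installs the best result using Lemma 14, provided this does not increase the cost.

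The first rebuild takes place at the first update. If a rebuild ends with cost $K$, the next takes place $\lfloor\mu K\rfloor+1$ updates later. At every update we call Repair, after the rebuild if there is one.

*Running time.* Repair never increases the cost. At the next rebuild we therefore have $|D|\le K+\lfloor\mu K\rfloor+1$, which is at most a constant times the number of updates since the previous one. Over $U$ updates, the rebuilds take $O(U\log n)$ time and their replacements have work $O(U)$. By Lemma 12, the total time is $O(n+U\log n)$ if all tests are correct.

*Error probability.* There are $O(U)=\mathrm{poly}(n)$ tests and rebuilds. Each uses fresh random bits on an input fixed before those bits are drawn. Conditioned on any history, it fails with probability at most $n^{-c}$, for a constant $c$ of our choice. By a union bound, all of them succeed with high probability. This holds even if the adversary sees the entire state of the algorithm between updates.

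*Approximation.* By Lemma 11, the clustering is stable after every update. Running Repair with a sufficiently small accuracy parameter, Theorem 5 gives (a) and (b).

For (c), suppose the last rebuild ended with cost $K$ and $j\le\mu K$ updates have occurred since. The current cost is at most $K+j$, and the current optimum is at least $K/\alpha-j$. If $K=0$, the clustering is optimal. Otherwise its ratio is at most
$$\frac{\alpha(1+\mu)}{1-\alpha\mu}\le\alpha+\varepsilon.\qquad ∎$$

The proof uses nothing about Lemma 13 beyond its statement. Any algorithm with constant ratio $\alpha$ that runs in $O(\tau|D|)$ time on cluster representations, for $\tau\ge1$, gives Theorem 1 with $\alpha+\varepsilon$ in (c) and $O(\tau\log n)$ amortized update time.
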